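# Parallelism and Sharing for Arbitrary Optimization Solvers under Gaussian Noise: a Square-Root Law and a Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy optimization solver chooses each search point after seeing the noisy values of the previous ones. We ask how much faster $P$ processors can run an arbitrary solver when the probability distribution of its run must be preserved. The noise is additive and Gaussian with known variance, and only rounds of function evaluations are counted.

We determine the order of this speed-up on Hölder balls of smoothness $\beta\ne d/2$ in dimension $d$, for fixed $P$ and a large budget $n$. For $\beta<d/2$ it is $\sqrt P$. One wrapper achieves this for every solver and every continuous function, and for some solver no parallel algorithm does better. For $\beta>d/2$ the speed-up is linear as long as $P\ll n^{1-d/(2\beta)}$, and it is sublinear when $P\gg n^{1-d/(2\beta)}$. In this smooth case, evaluations can also be shared. A finite portfolio of solvers whose search points converge fast enough to deterministic limits costs asymptotically one run per distinct limit, and this is optimal.

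## 1 Introduction

A portfolio is a wrapper: it manages solvers without looking inside them. Cauwet, Liu, Rozière and Teytaud [4] studied wrappers which select among noisy optimization solvers. They found that solvers should be compared with a *lag*, on their old recommendations.

Their paper leaves two matters open. The first is parallelism. They remark that noisy optimization is naturally parallel, because the resamplings of a point can be done simultaneously. This covers solvers which resample heavily, but not solvers which move after every evaluation. The second is sharing. Passing the current best point between solvers gave mixed results, and they ask what should be shared instead.

We study both matters under one requirement: each wrapped solver must behave, in distribution, as it would on its own.

### 1.1 Noisy optimization

The objective is a function $f:[0,1]^d\to\mathbb R$. An evaluation at $x$ returns $f(x)$ plus an independent standard Gaussian noise; any known variance can be rescaled to 1. This is the additive case of [4]. After $n$ evaluations a solver recommends a point $\tilde x$, and its simple regret is $SR=f(\tilde x)-\min f$.

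Convergence rates are known for some solvers, such as Fabian's [7]. Many others have no analysis. Preserving the distribution of the run preserves the performance of a solver on each function, whether or not that performance is understood.

### 1.2 Parallelism and sharing

**Speculation.** A comparison-based solver can be parallelized by evaluating the branches of its decision tree in advance. The speed-up is logarithmic in $P$, and there are corresponding lower bounds in the noise-free case [9, 18].

**Batched solvers.** Many particular algorithms have been designed for batches or delays [5, 8, 19]. On Lipschitz functions, very few batches suffice for the worst-case regret rate [8]. Such results do not parallelize a given solver.

**Black-box reductions.** The closest earlier work is that of Joulani, György and Szepesvári [12]. For finitely many arms, they answer an arbitrary algorithm from queues of observations, and a delay then costs only an additive term. Reusing identical random requests across several runs is studied in [17]. In a continuous domain, a solver may never ask for the same point twice.

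**Tools from other fields.** Our first wrapper uses the Bernoulli factory of Nacu and Peres [13] and a Poisson acceptance test, as in the exponential Bernoulli race of [6]. Trading many weak queries for a few accurate ones is familiar in query complexity [1]. Our second wrapper combines the queues of [12] with the splitting of Gaussian sufficient statistics [11, 14]. The lower bound uses a random labelling in the spirit of tree codes [10, 16]. The value $d/2$ is also the known threshold for the equivalence of nonadaptive regression experiments [2, 3, 15].

The main contribution is the square-root law. For fixed $P$ and large $n$, noise lets *every* solver run $\Omega(\sqrt P)$ times faster on *every* continuous function. Below smoothness $d/2$ this order cannot be improved, even by an algorithm tailored to the solver with unlimited computation. Above $d/2$, linear speed-up is the continuous analogue of [12], and we show exactly how many processors it can use. Finally, we give the exact asymptotic cost of running a portfolio of convergent solvers with shared evaluations.

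| Hölder smoothness | Processors | Optimal speed-up |
|---|---|---|
| $\beta<d/2$ | fixed, or up to $c'\sqrt{\log n}$ | $\Theta(\sqrt P)$ |
| $\beta>d/2$ | $P\ll n^{1-d/(2\beta)}$ | $\Theta(P)$, at least $(1-o(1))P$ |
| any $\beta$ | $P\gg\max(1,n^{1-d/(2\beta)})$ | $o(P)$ |

### 1.3 Outline of this paper

Section 2 gives the definitions, the two wrappers and the proofs. Section 3 concludes. The paper is theoretical and contains no experiments.

## 2 Algorithms and analysis

### 2.1 Notations

Let $\mathcal D=[0,1]^d$. We write $\|\cdot\|$ for the supremum norm of vectors and functions, and $\omega_f$ for the modulus of continuity of $f$. The symbol $\mathcal N$ denotes a fresh standard Gaussian variable, and $\Phi$ its distribution function.

Fix $R>0$ and put $s=\lceil\beta\rceil-1$. The Hölder ball $\mathcal H_\beta$ contains the functions whose derivatives of order at most $s$ are bounded by $R$, and whose derivatives of order $s$ are $(\beta-s)$-Hölder with constant $R$.

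Asymptotic statements are for $n\to\infty$ with $d,\beta,R$ fixed. An *absolute* constant depends on nothing.

### 2.2 Definitions and criteria

**Definition 1 (Solver).** A solver with budget $n$ is a measurable, possibly randomized, rule. It chooses $x_t$ from the past, receives $y_t=f(x_t)+\mathcal N$ for $t=1,\dots,n$, and then recommends $\tilde x$. Its *trace* is $(x_1,y_1,\dots,x_n,y_n,\tilde x)$.

A portfolio, with its selection rule, is itself a solver.

**Definition 2 (Parallel algorithm).** A $P$-parallel algorithm works in rounds. In each round it evaluates at most $P$ points, with repetitions allowed. These points are chosen from the results of earlier rounds and from private randomness.

**Definition 3 (Reproduction).** An algorithm reproduces a solver on a class $\mathcal F$ with error $\epsilon$ if, for every $f\in\mathcal F$, the law of its output is within total variation distance $\epsilon$ of the law of the solver's trace.

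**Definition 4 (Speed-up).** Let $T^*$ be the least $T$ such that every solver with budget $n$ can be reproduced on $\mathcal F$, with error $1/10$, by some $P$-parallel algorithm with at most $T$ rounds. The speed-up is $SU(\mathcal F)=n/T^*$.

In this definition the parallel algorithm may depend on the solver in any way. Our two wrappers use solvers only as black boxes, and never rewind them.

### 2.3 Wrappers

#### 2.3.1 General case: rare evaluations

The first wrapper answers most queries without any evaluation. Occasionally it devotes all the processors to the current point. Put $\kappa=1/\sqrt P$. The absolute constant $C_1$ is fixed in the proof of Theorem 2.

> **Algorithm 1 (Rare evaluations).**
> 1. Cut $\mathcal D$ into $\lceil n^{1/(4d)}\rceil^d$ equal cubes. Evaluate each center $\lceil\sqrt n\rceil$ times. Let $g$ be the piecewise constant function given by the averages.
> 2. Whenever the solver asks for a point $x$:
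>    - (a) Draw $Y$ with density proportional to $e^{-y^2/2+\kappa|y|}$. Then draw $K$, Poisson with mean $2\kappa|Y|$.
>    - (b) Produce $K$ independent $\pm1$ coins with mean $(f(x)-g(x))/\kappa$, using Lemma 2.
>    - (c) If all $K$ coins equal $\operatorname{sign}Y$, which includes the case $K=0$, answer $g(x)+Y$. Otherwise return to (a).
> 3. If step 2 would use more than $2C_1\kappa n$ rounds in total, stop with an arbitrary output.

#### 2.3.2 Smooth case: lagged and shared evaluations

The second wrapper runs $M$ solvers. It answers their current queries from old data, and pays for these queries later. Its parameters are integers $k,w\ge2$ and the lag $\Lambda=Pw$.

**Boxes.** Let $k'=kw+1$ and draw $\tau$ uniformly in $[0,1]$. Cut each axis at the points $(j+\tau)/k'$, for $1\le j\le k'-2$. This gives $kw$ intervals, with lengths between $1/k'$ and $2/k'$. Their products are the *fine boxes* $q$. Grouping the intervals $w$ by $w$ gives $k^d$ *coarse boxes* $Q$, with sides at most $2/k$. Let $n_i(q)$ and $n_i(Q)$ count the queries of solver $i$ in these boxes.

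**Packs.** Fix a multiset of $J=J(d,s)$ points in the open unit cube, and map it affinely into each $Q$. For a polynomial $p$ of degree at most $s$, let $|p|_Q^2$ be the sum of $p^2$ over these points. We require
$$p(x)^2\le |p|_Q^2,\qquad |p(x)^2-p(x')^2|\le |p|_Q^2/w \tag{1}$$
whenever $x,x'$ lie in the same fine box of $Q$. A unisolvent set, repeated sufficiently often, has this property. Indeed, all norms on these polynomials are equivalent, and a fine box has relative side at most $2/w$. A *pack* is one evaluation at each of the $J$ points.

**Stacks.** Each fine box has a stack of independent evaluations at its center. Each coarse box has a stack of independent packs. The stacks are common to all solvers. An entry is physically evaluated the first time some solver needs it.

**Reservoirs.** Let $b(x)$ be the vector of monomials of degree at most $s$. For each $Q$, each solver has its own pair $(V,u)$, initially zero. *Depositing* an evaluation $y$ at $x$ adds $(bb^\top,\,yb)$ to this pair, where $b=b(x)$. *Withdrawing* at $x$ produces
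$$y=b^\top V^{-1}u+\sqrt{1-b^\top V^{-1}b}\;\mathcal N \tag{2}$$
and subtracts $(bb^\top,\,yb)$ from the pair.

> **Algorithm 2 (Lagged evaluations).**
> 1. Every solver deposits the first $\Lambda+2$ packs of every $Q$.
> 2. Every solver makes $\Lambda$ further steps, or fewer if it reaches its budget. Each query is answered by a withdrawal from that solver's reservoir for the coarse box of the query.
> 3. Each solver $i$ deposits further entries, until it has read the first $n_i(q)$ entries of every $q$ and the first $\Lambda+2+\lfloor n_i(Q)/w\rfloor$ packs of every $Q$.
> 4. Return to step 2 until the budgets are spent.
>
> In steps 1 and 3, the entries not yet read by any solver are evaluated $P$ at a time.

### 2.4 Theoretical analysis

Our main result is the following.

**Theorem 1 (Optimal speed-up).** *There are absolute constants $0<c<C$ with the following properties.*

1. *If $\beta<d/2$, there is $c'=c'(d,\beta,R)>0$ such that, for $n$ large and all $P\le c'\sqrt{\log n}$,*
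$$c\sqrt P\le SU(\mathcal H_\beta)\le C\sqrt P .$$
2. *If $\beta>d/2$ and $P=o(n^{1-d/(2\beta)})$, then $(1-o(1))P\le SU(\mathcal H_\beta)\le 8P$ for $n$ large.*
3. *For every $\beta>0$, if $P/\max(1,n^{1-d/(2\beta)})\to\infty$, then $SU(\mathcal H_\beta)=o(P)$.*
4. *Let $\mathcal B_P$ be the class of continuous functions with $\|f\|\le 1/(2\sqrt P)$. For all $P$ and all $n\ge CP$, we have $c\sqrt P\le SU(\mathcal B_P)\le C\sqrt P$.*

Part 4 shows that the square-root law also holds for large $P$ when the signal is weak and no modulus of continuity is imposed.

Sections 2.4.2 and 2.4.3 analyze the wrappers. Section 2.4.4 proves the lower bound on the number of rounds. Section 2.4.5 puts the pieces together.

#### 2.4.1 Preliminary

**Lemma 1 (Perturbation).** *If an algorithm makes at most $N$ evaluations, the laws of its output under $f$ and $f'$ are within total variation distance $\sqrt N\,\|f-f'\|/2$.*

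*Proof.* By the chain rule, the Kullback–Leibler divergence is at most $N\|f-f'\|^2/2$. Apply Pinsker's inequality. ∎

**Lemma 2 (Coins).** *There is a procedure which, given $x$ and a number $g(x)$ with $|f(x)-g(x)|\le\kappa/2$, outputs a $\pm1$ coin with mean exactly $(f(x)-g(x))/\kappa$. The second moment of its number of rounds is bounded by an absolute constant.*

*Proof.* We use Theorem 2 and Proposition 21 of [13]. If $\psi:I\to(0,1)$ is real analytic on a closed interval $I\subset(0,1)$, then a coin of probability $\psi(p)$ can be simulated exactly from coins of unknown probability $p\in I$. The number of tosses has exponential tails, uniformly in $p\in I$.

In one round, evaluate $x$ on all $P$ processors. The average exceeds $g(x)$ with probability $p=\Phi((f(x)-g(x))/\kappa)$. Apply the cited result with $I=[\Phi(-\frac12),\Phi(\frac12)]$ and $\psi(p)=(1+\Phi^{-1}(p))/2$. ∎

**Lemma 3 (Withdrawal).** *Let $u$ be Gaussian with mean $V\theta$ and covariance $V$. Assume that $V'=V-bb^\top$ is positive definite. Then $y$ in Eq. (2) is well defined, and is Gaussian with mean $b^\top\theta$ and variance 1. The vector $u-yb$ is independent of $y$, and is Gaussian with mean $V'\theta$ and covariance $V'$.*

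*Proof.* Since $V'$ is positive definite, $b^\top V^{-1}b<1$. The pair $(u,y)$ is Gaussian, with $\mathbb Ey=b^\top\theta$, $\operatorname{Var}y=1$ and $\operatorname{Cov}(u,y)=b$. Hence $\operatorname{Cov}(u-yb,y)=0$ and $\operatorname{Cov}(u-yb)=V'$. ∎

#### 2.4.2 The $\sqrt P$ speed-up for continuous functions

**Theorem 2 (Rare evaluations).** *Assume that*
$$\omega_f(n^{-1/(4d)})+n^{-1/5}\le \frac1{2\sqrt P}. \tag{3}$$
*For $n\ge n_0(d)$, Algorithm 1 uses at most $(2C_1+1)\,n/\sqrt P$ rounds. It reproduces every solver on $f$ with error at most $\epsilon_n$, where $\epsilon_n\to0$ depends only on $n$ and $d$.*

For fixed $P$, Eq. (3) holds for every continuous $f$ once $n$ is large. On $\mathcal H_\beta$ it holds uniformly for $P$ up to a small power of $n$.

*Proof.*

**Step 1: the surrogate is accurate.** Step 1 of the algorithm uses at most $2^{d+1}n^{3/4}$ evaluations. Since Eq. (3) forces $P\le n^{2/5}$, this takes at most $n/\sqrt P$ rounds for $n$ large. All the averages are within $n^{-1/5}$ of their means, except with probability at most $2^{d+1}n^{1/4}\exp(-n^{1/10}/2)$. Outside this event, $\|f-g\|\le\kappa/2$. We condition on such a $g$, and ignore the stopping rule for now.

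**Step 2: the answers have the right law.** Fix a query $x$, and put $\mu=f(x)-g(x)$. Given $Y$, a coin equals $\operatorname{sign}Y$ with probability $\frac12(1+\frac\mu\kappa\operatorname{sign}Y)$. By the Poisson generating function, the trial is accepted with probability
$$\exp\Big(-\kappa|Y|\big(1-\tfrac\mu\kappa\operatorname{sign}Y\big)\Big)=e^{-\kappa|Y|+\mu Y}.$$
An accepted $Y$ therefore has density proportional to $e^{-y^2/2+\mu y}$. So the answer has exactly the law of $f(x)+\mathcal N$, conditionally on the whole past.

**Step 3: the answers are cheap.** A trial is accepted with probability $e^{\mu^2/2}/\mathbb Ee^{\kappa|\mathcal N|}\ge 1/(2\sqrt e)$. Since $\kappa\le1$,
$$\mathbb EK^2=2\kappa\,\mathbb E|Y|+4\kappa^2\,\mathbb EY^2=O(\kappa).$$
By Lemma 2, the number $\nu_1$ of rounds in one trial satisfies $\mathbb E\nu_1^2=O(\kappa)$.

The cost of trial $j$ is independent of the event that this trial is reached. By Minkowski's inequality, the cost $\nu$ of one answer satisfies
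$$(\mathbb E\nu^2)^{1/2}\le(\mathbb E\nu_1^2)^{1/2}\sum_{j\ge0}\big(1-\tfrac1{2\sqrt e}\big)^{j/2}.$$
As $\nu$ is an integer, $\mathbb E\nu\le\mathbb E\nu^2\le C_1\kappa$ for an absolute constant $C_1\ge1$.

These bounds hold conditionally on the past. By Chebyshev's inequality for martingales, the $n$ answers need more than $2C_1\kappa n$ rounds with probability at most $\sqrt P/n\le n^{-4/5}$. Adding the failure probability of Step 1 gives $\epsilon_n$. ∎

**Remark 1.** The noise is essential. Without it, hide a random chain of $n+1$ tiny bumps among a huge number of possible locations. Let the first location be known, let the height of each bump encode the location of the next one, and let only the last bump be negative. A sequential solver finds the minimum with $n$ evaluations. With fewer than $n$ rounds, an algorithm must guess a location. This standard pointer-chasing example fits in every $\mathcal H_\beta$.

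#### 2.4.3 Linear speed-up and sharing for smooth functions

Define the *load* of the portfolio, at the end of the run, as
$$\mathrm{Load}=\sum_q\max_{i\le M}n_i(q)\in[n,Mn].$$
It charges each fine box only for the solver which uses it most.

**Theorem 3 (Lagged evaluations).** *Let $\beta>d/2$ and $P=o(n^{1-d/(2\beta)})$. Let $w\to\infty$ so slowly that $w\le\log n$ and $w^{d+1}P=o(n^{1-d/(2\beta)})$. Put $k=\lceil wn^{1/(2\beta)}\rceil$.*

*Then Algorithm 2 reproduces each of the $M$ solvers on $\mathcal H_\beta$ with error $o(1)$, even conditionally on $\tau$. It uses at most $(1+o(1))\,\mathrm{Load}$ evaluations and $(1+o(1))\,\mathrm{Load}/P$ rounds. The $o(1)$ terms do not depend on $M$ or on the solvers.*

*Proof.* Fix $\tau$ and a solver $i$. The entries that it reads, and the times at which it reads them, depend only on its own queries. We may therefore view the stacks as drawn in advance, and ignore the other solvers.

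**Step 1: the reservoirs stay positive definite.** Identify a polynomial $p$ with its vector of coefficients. Consider an execution of step 2, and let $\ell$ be the value of $n_i(Q)$ at its start.

Each of these $\ell$ earlier queries has been matched by a deposit at the center of its fine box. By Eq. (1), each such pair lowers $p^\top Vp$ by at most $|p|_Q^2/w$. Each of the at most $\Lambda$ new withdrawals lowers it by at most $|p|_Q^2$. Hence, after every withdrawal,
$$p^\top Vp\ \ge\ \big(\Lambda+2+\lfloor \ell/w\rfloor-\ell/w-\Lambda\big)|p|_Q^2\ \ge\ |p|_Q^2 .$$

**Step 2: exactness for piecewise polynomials.** Suppose that $f=\theta_Q^\top b$ on each $Q$. We claim that, conditionally on the solver's randomness and its trace so far, the vectors $u$ of the different boxes are independent and Gaussian, each with mean $V\theta_Q$ and covariance $V$.

The matrices $V$ are functions of the trace. A deposit preserves the claim, since it adds an unread stack entry chosen from the trace. A withdrawal preserves it by Lemma 3. That lemma also shows that each answer has the correct conditional law.

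**Step 3: approximation.** On each $Q$, replace $f\in\mathcal H_\beta$ by a Taylor polynomial of degree $s$. This changes $f$ by $O(k^{-\beta})$. Solver $i$ reads at most
$$n+Jn/w+J(\Lambda+2)k^d=(1+o(1))n$$
evaluations. Apply Lemma 1 to the wrapped solver and to the original one. The total error is $O(\sqrt n\,k^{-\beta})=O(w^{-\beta})$.

**Step 4: cost.** We have $\sum_Q\max_i n_i(Q)\le\mathrm{Load}$. The number of evaluations is therefore at most
$$(1+J/w)\,\mathrm{Load}+J(\Lambda+2)k^d=(1+o(1))\,\mathrm{Load}.$$
At most $\lceil n/\Lambda\rceil+1=o(n/P)$ rounds are incomplete. ∎

Running $M$ solvers separately costs $Mn$ evaluations, which causes the $\log M$ shift of [4]. For convergent solvers, the right factor is the number of distinct limits.

**Application 1 (One run per limit point).** *Let $\beta>d/2$, and let $f$ lie in a Hölder ball of smoothness $\beta$ and radius smaller than $R$. Consider $M$ fixed solvers which can be run indefinitely. Assume that, on $f$, their search points satisfy almost surely*
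$$\|x_{i,t}-z_i\|=O(t^{-\gamma}),$$
*with deterministic points $z_i$ and $\gamma>1/(2\beta)$. Let $M_{\lim}$ be the number of distinct $z_i$.*

1. *Algorithm 2, tuned as in Theorem 3, runs all $M$ solvers for $n$ steps with at most $(M_{\lim}+o(1))n$ expected evaluations on $f$.*
2. *Every algorithm which reproduces each of these solvers on $\mathcal H_\beta$ with error $o(1)$ makes at least $(M_{\lim}-o(1))n$ expected evaluations on $f$.*

*Proof.* (1) Fix $\epsilon>0$ and $\gamma'\in(1/(2\beta),\gamma)$. With probability tending to 1, all queries of solver $i$ at times between $\epsilon n$ and $n$ are within $n^{-\gamma'}$ of $z_i$. By Theorem 3, this also holds for the wrapped solver. The probability that $z_i$ is within $n^{-\gamma'}$ of a cut is $O(kw\,n^{-\gamma'})=o(1)$.

Thus $\mathrm{Load}\le(M_{\lim}+M\epsilon)n$ with probability tending to 1. As $\mathrm{Load}\le Mn$ always, the claim follows.

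(2) Take smooth functions $0\le\psi_j\le1$ with disjoint supports, each equal to 1 near one of the limit points. For $n$ large, $f_j=f+n^{-1/2}\psi_j$ belongs to $\mathcal H_\beta$. For a solver converging to the $j$th point, consider the statistic
$$n^{-1/2}\sum_{t\le n}(y_t-f(x_t)).$$
It is standard Gaussian under $f$. Under $f_j$, it is a standard Gaussian plus $\frac1n\sum_t\psi_j(x_t)$.

The likelihood ratio of the trace under $f_j$ with respect to $f$ has second moment at most $e$. So the last average, which tends to 1 in probability under $f$, also does so under $f_j$. The two laws of the statistic therefore converge to those of $\mathcal N$ and $1+\mathcal N$. The same holds for the reproduced traces.

By data processing and lower semicontinuity, the Kullback–Leibler divergence between the algorithm's observations under $f$ and under $f_j$ is at least $\frac12-o(1)$. It is also at most $\frac1{2n}$ times the expected number of evaluations, under $f$, in the support of $\psi_j$. Sum over $j$. ∎

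Informally, differently tuned solvers which approach the same optimum can all be run for the price of one. Their traces are then dependent, so this form of sharing does not provide independent restarts.

#### 2.4.4 Smoothness is necessary

We construct a solver which walks down a binary tree, guided at each node by a very weak signal. In one round, $P$ processors gain only $O(\sqrt P)$ steps' worth of that guidance.

The *nodes* are the words of length less than $L$ over $\{\pm1\}$. A *path* $\pi\in\{\pm1\}^L$ visits $L$ nodes, and takes a sign $\varepsilon_\pi(v)$ at each visited node $v$. A *subtree* is a set of nodes closed under taking parents.

**Lemma 4 (Gain of one round).** *Let $(g_v)$ be independent centered Gaussian variables whose variances sum to at most $P$. Then*
$$\mathbb E\max_\pi\sum_{v\in\pi}\varepsilon_\pi(v)g_v\le34\sqrt P .$$

*Proof.* We use the heavy-path decomposition. The weight of a node is the total variance of the node and its descendants. Join each non-leaf node to a child of largest weight. This partitions the nodes into chains.

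The level of a chain is the number of non-chain edges between it and the root. A chain of level $j$ has total variance at most $2^{-j}P$. A path meets at most one chain of each level, and does so in an initial segment of that chain.

On a chain $\Gamma$ of total variance $\sigma_\Gamma^2$, form the partial sums $s_1,s_2,\dots$ of the $g_v$, with the signs that follow the chain (and any sign at its last node). Put $s_0=0$ and $s_\Gamma^*=\max_i|s_i|$. A path collects either $s_i$ or $2s_{i-1}-s_i$ on $\Gamma$, hence at most $3s_\Gamma^*$.

By Doob's inequality, $\mathbb E(s_\Gamma^*)^4\le10\sigma_\Gamma^4$. So the expected maximum of $s_\Gamma^*$ over level $j$ is at most
$$\Big(10\sum_{\Gamma\text{ of level }j}\sigma_\Gamma^4\Big)^{1/4}\le 10^{1/4}\,2^{-j/4}\sqrt P .$$
Multiply by 3 and sum over $j$. ∎

The tree has exponentially many nodes, but a Hölder ball has room for only polynomially many signals of the size we need. Locations must therefore be reused. The next lemma limits what an algorithm can gain from this.

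**Lemma 5 (Labelling).** *Let $0<\eta_0<1$, $N_0\ge1$ and $D\ge\max(2L,\,2N_0\,36^{1/\eta_0})$. There is a labelling $h$ of the nodes by $\{1,\dots,D\}$, injective on every path, such that*
$$\#\{v\in\mathcal T:h(v)\in A\}-|h(\mathcal T)\cap A|\le\eta_0|\mathcal T| \tag{4}$$
*for every subtree $\mathcal T$ and every set $A$ of at most $N_0$ labels.*

*Proof.* Label the nodes in breadth-first order, each uniformly among the labels not used by its ancestors.

Suppose that Eq. (4) fails for a subtree with $\ell$ nodes. Let $I$ be the set of first occurrences in $\mathcal T$ of labels of $A$, and let $I'$ be the set of later occurrences. Then $|I|\le N_0$ and $|I'|>\eta_0\ell$, and each node of $I'$ repeats the label of an earlier node of $I$.

For fixed $(\mathcal T,I,I')$, this has probability at most $(2N_0/D)^{\eta_0\ell}\le36^{-\ell}$. There are at most $4^\ell3^\ell$ such triples. The total failure probability is at most $\sum_{\ell\ge1}3^{-\ell}=\frac12$. ∎

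Consider now $D$ arms. A pull of arm $j$ returns $a\theta_j+\mathcal N$, where $\theta\in\{\pm1\}^D$ and $a=20/\sqrt{Lm}$ for an integer $m\ge1$. Given a labelling $h$, call a path *good* if its score
$$U(\pi)=\sum_{v\in\pi}\varepsilon_\pi(v)\,\theta_{h(v)}$$
is at least $10\sqrt L$.

**Proposition 1 (Finding a good path).** *There is an absolute constant $C_0$ with the following property. Let $W\ge1$, $L\ge C_0W^2$ and $D\ge Le^{C_0W^4}$. Then there is a labelling such that:*

1. *a sequential algorithm with $Lm$ pulls outputs a good path with probability at least $0.96$, for every $\theta$;*
2. *for uniformly random $\theta$, every $P$-parallel algorithm with $T$ rounds outputs a good path with probability at most $0.12$, provided that*
$$T\le\min\Big(\frac{WLm}P,\ \frac L{7000}\sqrt{\frac mP}\Big). \tag{5}$$

*Proof.* Put
$$\eta=10^{-5}/W,\qquad N_0=WL/\eta,\qquad\eta_0=\eta^3/(2W).$$
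For $C_0$ large, Lemma 5 applies. Let $h$ be the labelling that it provides.

**Step 1: the sequential algorithm.** At node $v$, pull arm $h(v)$ exactly $m$ times and follow the sign of the average. The $L$ terms of the score are independent, with mean $2\Phi(20/\sqrt L)-1\ge15/\sqrt L$ for $L$ large. By Chebyshev's inequality, the path is good with probability at least $1-1/25$.

**Step 2: free and paid pulls.** Fix a parallel algorithm. It makes at most $N=WLm$ pulls. Draw a stack of observations for each arm in advance. Call the first $m_0=\lfloor\eta m\rfloor$ entries of each stack *free*, and the others *paid*.

Let $\mathcal G_r$ be generated by $\theta$, the algorithm's randomness, all free entries, and the paid entries read in rounds $1,\dots,r$. Let $A_r$ be the set of arms with a paid pull in these rounds. Then $A_r$ is $\mathcal G_{r-1}$-measurable, and $|A_T|\le N/(\eta m)=N_0$.

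Let $\xi_j$ be the sum of the noises in the free entries of arm $j$. Let $Z_j(r)$ be the sum of the noises in its paid pulls up to round $r$, and put $Z_j^*=\max_r|Z_j(r)|$. Each $Z_j$ is a martingale, so Doob's inequality gives
$$\mathbb E\sum_jZ_j(T)^2\le N,\qquad \mathbb E\sum_j(Z_j^*)^2\le4N. \tag{6}$$

**Step 3: the explored subtree.** A *branch* of a subtree $\mathcal T$ is a sequence of nodes outside $\mathcal T$, each a child of the previous one, which starts at the root or at a child of a node of $\mathcal T$.

Let $\mathcal T_0=\emptyset$. Obtain $\mathcal T_r$ from $\mathcal T_{r-1}$ by attaching branches in which at least a fraction $\eta$ of the nodes have labels in $A_r$. Do this by a fixed rule, for as long as possible. Then $\mathcal T_r$ is $\mathcal G_{r-1}$-measurable.

There are two kinds of exceptional objects.

*Duplicated arms.* An arm of $A_T$ is duplicated if it labels two nodes of $\mathcal T_T$. At least $\eta|\mathcal T_T|$ nodes of $\mathcal T_T$ have labels in $A_T$. By Eq. (4), $(\eta-\eta_0)|\mathcal T_T|\le N_0$, so $|\mathcal T_T|\le2N_0/\eta$. By Eq. (4) again, at most $2\eta_0N_0/\eta=\eta L$ arms are duplicated.

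*Late nodes.* A node $v$ is late if $h(v)\in A_r$ and $v\notin\mathcal T_r$ for some $r\le T$. Fix a path $\pi$, and let $\mathcal T_{T+1}$ be the whole tree. Taking the largest such $r$ shows that each late node of $\pi$ lies in a set $\pi\cap(\mathcal T_{r+1}\setminus\mathcal T_r)$ and has its label in $A_r$. This set is a branch of $\mathcal T_r$ which was not attached in round $r$. So less than a fraction $\eta$ of its nodes have labels in $A_r$. Summing over $r$, every path has at most $\eta L$ late nodes.

**Step 4: the gain from paid pulls.** We *anchor* arm $j$ in the first round $r$, if any, for which $j\in A_r\cap h(\mathcal T_r)$. Its anchor $v_j$ is the first node of $\mathcal T_r$, in breadth-first order, with label $j$. Define
$$G_r(\pi)=\sum_j\varepsilon_\pi(v_j)\,\big(Z_j(r)-Z_j(r-1)\big),$$
where the sum is over the arms anchored by round $r$ with $v_j\in\pi$.

Given $\mathcal G_{r-1}$, these anchors are fixed and distinct. The increments are then independent centered Gaussians with total variance at most $P$. Lemma 4 gives $\mathbb E\max_\pi G_r(\pi)\le34\sqrt P$.

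We compare $\sum_rG_r(\pi)$ with $\sum_{v\in\pi}\varepsilon_\pi(v)Z_{h(v)}(T)$. Let $v\in\pi$ and $j=h(v)$.

- If $j\notin A_T$, the node contributes zero to both sums.
- If $j\in A_T$, $v$ is not late and $j$ is not duplicated, then $j$ is anchored at $v$ in the round of its first paid pull. The two contributions are equal.
- Otherwise the contributions differ by at most $Z_j^*$. By Step 3, this concerns at most $2\eta L$ nodes, and their labels are distinct.

The Cauchy–Schwarz inequality and Eq. (6) now give
$$\mathbb E\max_\pi\sum_{v\in\pi}\varepsilon_\pi(v)Z_{h(v)}(T)\le34\,T\sqrt P+\sqrt{8\eta LN}. \tag{7}$$

**Step 5: the posterior score.** Condition on the algorithm's randomness, all free entries and all paid entries read. Let $N_j$ be the number of these observations for arm $j$, and let $Y_j$ be their sum. The likelihood is proportional to $\prod_je^{a\theta_jY_j}$. Hence the $\theta_j$ are conditionally independent, with means $\tanh(aY_j)$.

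The largest conditional mean of a score is
$$B=\max_\pi\sum_{v\in\pi}\varepsilon_\pi(v)\tanh(aY_{h(v)})\ge0 .$$
Write $Y_j=a\theta_jN_j+X_j$, with $X_j=\xi_j+Z_j(T)$. Since $\tanh$ is 1-Lipschitz and $|\tanh x-x|\le x^2$,
$$|\tanh(aY_j)-aX_j|\le a^2\big(N_j+2\xi_j^2+2Z_j(T)^2\big). \tag{8}$$

There are $2^L$ paths, each with distinct labels. The usual exponential-moment bounds for maxima give
$$\mathbb E\max_\pi\sum_{v\in\pi}\varepsilon_\pi(v)\xi_{h(v)}\le1.2\,L\sqrt{m_0},\qquad \mathbb E\max_\pi\sum_{v\in\pi}\xi_{h(v)}^2\le5Lm_0 .$$
The second bound uses $\mathbb Ee^{\mathcal N^2/4}=\sqrt2$. Also, $\sum_{v\in\pi}N_{h(v)}\le Lm_0+N$ for every path.

Combining these bounds with Eqs. (5)–(8) gives
$$\begin{aligned}
\mathbb EB&\le a\Big(1.2L\sqrt{\eta m}+34T\sqrt P+\sqrt{8\eta LN}\Big)+a^2(11Lm_0+3N)\\
&\le20\sqrt L\Big(1.2\sqrt\eta+\tfrac{34}{7000}+\sqrt{8\eta W}\Big)+1600W\\
&\le0.36\sqrt L+1600W\ \le\ 0.4\sqrt L ,
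\end{aligned}$$
where the last inequality holds for $C_0$ large.

By Markov's inequality, $B\ge5\sqrt L$ with probability at most $0.08$. The score of the output path has conditional variance at most $L$. So it exceeds its conditional mean by $5\sqrt L$ or more with probability at most $0.04$. A good output requires one of these two events. ∎

We now turn good paths into minimizers. The resulting bound concerns the quality of the recommendation, and not only the law of the trace.

**Theorem 4 (A solver which resists parallelization).** *There are $c_1>0$ and $n_1$, depending on $d,\beta,R$, with the following property. Let $n\ge n_1$, $W\ge1$ and $n/2\le Lm\le n$. Assume Eq. (5), and*
$$L\ge C_0W^2,\qquad Le^{C_0W^4}\le c_1n^{d/(2\beta)} . \tag{9}$$
*Then there are a solver with budget $n$, a finite family of functions in $\mathcal H_\beta$, and $\delta>0$ such that:*

- *on every function of the family, the solver has $SR=0$ with probability at least $0.96$;*
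- *every $P$-parallel algorithm with $T$ rounds has $SR<\delta$ with probability at most $0.13$ on some function of the family.*

*Proof.* Fix a smooth $f_0\ge0$ in the Hölder ball of radius $R/3$. Let it equal a constant $b_0>0$ where the first coordinate is at most $1/3$ (the left slab), and 0 where it is at least $2/3$ (the right slab). For $n$ large, $a<b_0$.

A *bump* is a rescaled copy of a fixed smooth function with values in $[0,1]$, supported inside a cube and equal to 1 at its center. Place $D=\lceil Le^{C_0W^4}\rceil$ bumps $\chi_j$ in disjoint cubes of the left slab. Take their side to be a large constant times $a^{1/\beta}$, so that every sum $a\sum_j\theta_j\chi_j$ lies in the Hölder ball of radius $R/3$. Since $a=\Theta(n^{-1/2})$, Eq. (9) leaves enough room when $c_1$ is small.

Place $2^L$ bumps $\chi_\pi$, one for each path, in disjoint cubes of the right slab. Define
$$f_\theta=f_0+a\sum_j\theta_j\chi_j-\delta\sum_{\pi\text{ good for }\theta}\chi_\pi .$$
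Choose $\delta>0$ so small that every $f_\theta$ is in $\mathcal H_\beta$ and $\delta\sqrt{TP}\le1/50$.

The path which always follows $\theta$ has score $L$, so it is good. Hence $\min f_\theta=-\delta$. Any point with regret less than $\delta$ lies in the cube of a good path.

The solver runs the sequential algorithm of Proposition 1 at the centers of the $\chi_j$, subtracting $b_0$ from each value. It recommends the center of the cube of its path. This proves the first claim.

For a parallel algorithm, deleting the last term of $f_\theta$ changes the output law by at most $0.01$, by Lemma 1. After this deletion, an evaluation at a point $x$ of cube $j$ can be simulated from one pull $y$ of arm $j$, as
$$f_0(x)+\chi_j(x)y+\sqrt{1-\chi_j(x)^2}\;\mathcal N .$$
Evaluations elsewhere need no pull. By Proposition 1, the probability of $SR<\delta$, averaged over $\theta$, is at most $0.12+0.01$. ∎

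#### 2.4.5 Proof of Theorem 1

Under the assumptions of Theorem 4, $T$ rounds are not enough to reproduce its solver with error $1/10$.

**Part 1.** Theorem 2 gives $SU\ge c\sqrt P$. For the converse, take $m=1$, $L=n$ and $W=\sqrt P$. Eq. (5) holds for $T\le n/(7000\sqrt P)$. Since $d/(2\beta)>1$, Eq. (9) holds for $P\le c'\sqrt{\log n}$ and $n$ large. Hence $SU\le7000\sqrt P$.

**Part 2.** Theorem 3 with $M=1$ has $\mathrm{Load}=n$, and gives $SU\ge(1-o(1))P$.

For the converse, consider the constant functions $0$ and $n^{-1/2}$. The traces of any solver on these two functions are at distance at least $2\Phi(\frac12)-1>0.38$, as the average of the $y_t$ shows. The reproduced traces are then at distance at least $0.18$. Lemma 1 gives $\sqrt{T^*P/n}\ge0.36$, so $SU\le8P$.

**Part 3.** Fix $W\ge2$. Take $L=\min(n,\lfloor c_1e^{-C_0W^4}n^{d/(2\beta)}\rfloor)$ and $m=\lfloor n/L\rfloor$. For $n$ large, Eq. (9) holds and $n/2\le Lm\le n$.

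Moreover, $m=O(\max(1,n^{1-d/(2\beta)}))=o(P)$. So for $n$ large, the first term is the smaller one in Eq. (5). Thus $T^*>WLm/P\ge Wn/(2P)$, that is, $SU<2P/W$. Since $W$ is arbitrary, $SU=o(P)$.

**Part 4.** On $\mathcal B_P$, run Algorithm 1 with $g=0$ and without its first step. Steps 2 and 3 of the proof of Theorem 2 give at most $2C_1n/\sqrt P$ rounds, with error at most $\sqrt P/n\le1/10$.

For the converse, repeat the proof of Theorem 4 with $m=1$, $L=n$, $W=\sqrt P$, $\|f_0\|=b_0=1/(4\sqrt P)$ and $\delta\le b_0$. The cubes may now be arbitrarily small, so the second condition of Eq. (9) is not needed. The conditions $L\ge C_0W^2$ and $a<b_0$ follow from $n\ge CP$. ∎

## 3 Conclusion

Under Gaussian noise, optimization is parallel in a strong sense. For a fixed number $P$ of processors and a large budget, every solver can be accelerated by a factor of order $\sqrt P$ on every continuous function, with asymptotically no change in its behavior.

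On Hölder balls, this order is optimal below smoothness $d/2$. Above $d/2$ the speed-up is linear, and the critical number of processors is $n^{1-d/(2\beta)}$. In the smooth case, the lag of [4] is useful for evaluations as well as for comparisons. Solvers can be answered from old data, and a portfolio of sufficiently fast convergent solvers pays once for each limit point.

These results have limits. The wrappers know the budget and the noise variance, and Algorithm 2 also knows $\beta$. The hard solver is artificial, and the gap $\delta$ in Theorem 4 is exponentially small in $L$. The theorem therefore rules out matching every solver's regret within a constant factor, but it does not conflict with batched algorithms that attain worst-case rates [8]. We have made no attempt to optimize the constants, which are very large in the lower bound.

Three questions remain open:

- What is the exact order of the speed-up at $\beta=d/2$?
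- What is it for $\beta<d/2$ when $P$ is a power of $n$? For small powers, we only place it between $c\sqrt P$ and $o(P)$.
- What happens when the noise variance is unknown, or vanishes at the optimum?

## Appendix: Summary of notations

| Symbol | Meaning |
|---|---|
| $n$, $M$ | budget of one solver, number of solvers |
| $P$, $T$, $\kappa$ | number of processors, number of rounds, $1/\sqrt P$ |
| $SR$, $SU$ | simple regret, optimal speed-up |
| $\mathcal H_\beta$ | Hölder ball of smoothness $\beta$ and radius $R$ |
| $q$, $Q$, $\Lambda$ | fine box, coarse box, lag |
| $\mathrm{Load}$ | $\sum_q\max_i n_i(q)$ |
| $L$, $m$, $D$ | depth of the tree, pulls per node, number of arms |
| $W$ | work allowed to the parallel algorithm, in units of $Lm$ |
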